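# Non-Regular Context-Free Languages with No Common Simpler Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jančar and Šíma proved that $L_\#=\{0^n1^n\mid n\ge1\}$ reduces to every non-regular deterministic context-free language, and asked whether determinism is needed. We construct infinitely many non-regular context-free languages (CFLs) such that every language reducible to two of them is regular. The reductions may use rational transductions, union, concatenation and star, followed by any Boolean combination. In particular, two non-regular context-free rational cones can intersect in exactly the regular languages, which answers an old question of formal language theory. For the original truth-table reductions by Mealy machines, we obtain such a family even among CFLs with context-free complements. The same construction shows that regularity is undecidable when context-free grammars for both a language and its complement are given.

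## 1. Simplest Non-Regular Languages

A lower bound for a language extends to every language to which it reduces, provided that the computational model can carry out the reduction. A single problem that reduces to all members of a class can therefore exclude the whole class. Šíma [1] introduced this method for binary-state neural networks with one analog neuron (1ANNs). Its basis is the theorem of Jančar and Šíma [2] that $L_\#$ reduces, by a Mealy machine with a truth table, to every non-regular deterministic context-free language (DCFL).

Šíma conjectured that 1ANNs accept no non-regular CFL at all, and proposed a search for simplest problems in other classes. The first case, left open in [2], is whether $L_\#$ reduces to every non-regular CFL.

Related questions were asked much earlier for the stronger reductions given by rational transductions. The images of a language under these maps form its *rational cone*. Two questions arose in the study of small cones [3, 4]. Is there a minimal non-regular context-free cone? Can two non-regular context-free cones have only regular languages (REG) in common? Kortelainen and Salmi [5] answered the first negatively for bounded languages. To our knowledge, the second has remained open.

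In this paper, we answer the second question and the question of [2]. Let $\mathcal F(L)$ be the closure of the cone of $L$ under union, concatenation and star, that is, the full abstract family of languages generated by $L$. Let $\mathcal B(L)$ be the Boolean closure of $\mathcal F(L)$. We construct non-regular linear CFLs $L_1,L_2,\ldots$ such that
$$\mathcal B(L_i)\cap\mathcal B(L_j)=\mathrm{REG}\qquad\text{for all }i\ne j. \tag{1}$$
Some restriction on the use of complement is necessary here. If transductions and Boolean operations may alternate freely, every non-regular language generates the whole arithmetical hierarchy [6].

Since truth-table reductions do not distinguish a language from its complement, one might still hope to extend the DCFL theorem to CFL $\cap$ coCFL, the class accepted by self-verifying pushdown automata [7]. We show that this class also contains infinitely many non-regular languages such that no non-regular language reduces to two of them by Mealy machines. Moreover, regularity is undecidable in this class, whereas it is decidable for DCFLs [8, 9].

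The mere absence of a simplest non-regular CFL also has a short indirect proof. Such a language would give a $\Sigma^0_2$ definition of non-regularity of CFLs, which is $\Pi^0_2$-complete [10]. That argument does not yield even one pair satisfying (1). Nor does it apply to complementary pairs of grammars, for which regularity is recursively enumerable.

Several of our ingredients are classical: invalid computation histories [11], complements of prefix sets of infinite words [12, 13], the syntactic semiring [14], and the use of uniformly recurrent words and Green's relations in finiteness proofs [15]. There are two new steps. First, if a non-regular language reduces to the non-prefixes of an infinite word, then the shortest representatives of its quotients inherit the factor complexity of that word. Second, a pushdown automaton can certify the parity of the *first* error in a computation history without locating that error.

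Section 2 defines the reductions and a machine model that captures them. Section 3 proves upper and lower bounds on factor complexity for this model. Section 4 treats computation histories and proves the undecidability result. Section 5 proves the separation, and Section 6 lists open problems.

## 2. Reductions and Prefix Monitors

We write $K\le_{tt}L$ for the reduction of [2]. A Mealy machine (a deterministic finite transducer) reads $w$, outputs a word $\lambda(w)$, and stops in a state $q$. This state specifies finitely many words $s_1,\ldots,s_r$ and a Boolean function. Applied to the truth values of $\lambda(w)s_i\in L$, the function decides whether $w\in K$. Clearly, $K\le_{tt}L$ implies $K\in\mathcal B(L)$ for nonempty $L$.

For a finite or infinite word $x$, let $p_x(n)$ be the number of its distinct factors of length $n$. For an infinite word $\omega$, the function $p_\omega$ is nondecreasing, and we also define
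$$\underline p_\omega(n)=\lim_{N\to\infty}\ \min\{p_y(n)\mid y\text{ is a factor of }\omega,\ |y|=N\}.$$
The limit exists because the minimum is nondecreasing in $N$ and bounded.

An infinite word is *uniformly recurrent* if each of its factors occurs in all its sufficiently long factors. We use the following standard fact [15]: for every infinite word over a finite alphabet, there is a uniformly recurrent word all of whose factors occur in it.

Let $\omega$ be an infinite word over an alphabet $\Gamma$ containing a separator $\#$, and let $D$ be its set of finite prefixes. Let $f_\omega(w)$ be the number of separators in the longest common prefix of $w$ and $\omega$. We study the languages
$$L_\omega=\Gamma^*\setminus D\qquad\text{and}\qquad R_\omega=\{w\in\Gamma^*\mid f_\omega(w)\text{ is even}\}.$$
Until the end of Section 3, we assume that $\omega$ is not ultimately periodic.

For $Y,Y'\subseteq\Gamma^*$, write $Y\approx Y'$ if
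$$\alpha Y\beta\subseteq D\iff\alpha Y'\beta\subseteq D\qquad\text{for all }\alpha,\beta\in\Gamma^*.$$
This equivalence is compatible with union and concatenation. A nonempty set $Y$ is *live* if $\alpha Y\beta\subseteq D$ for some $\alpha,\beta$, and *dead* otherwise. The words of a live set are factors of $\omega$ and are linearly ordered by the prefix relation.

All dead sets are equivalent. Any set of two different letters is dead. So is every infinite regular set, since otherwise pumping would make $\omega$ ultimately periodic.

**Lemma 1.** *The subsets of $\Gamma^{\le m}$ fall into at most $N_\omega(m)=2+(m+1)^3p_\omega(m)$ classes of $\approx$.*

*Proof.* The empty set and the dead sets account for two classes. Let $Y$ be live, with longest word $y^*$. For every other $y\in Y$, write $y^*=yd_y$.

Suppose that $\alpha y^*\beta\in D$. Then $\alpha y\beta\in D$ if and only if $\beta$ is a prefix of $d_y\beta$, that is, of the periodic word $d_yd_y\cdots$. The common prefixes of finitely many infinite words are the common prefixes of at most two of them. Hence $Y$ is equivalent to a subset consisting of $y^*$ and at most two of its prefixes. There are at most $(m+1)p_\omega(m)$ choices of $y^*$ and $(m+1)^2$ choices of the prefixes. ∎

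An *$\omega$-monitor* is a deterministic acceptor with an input alphabet $\Sigma$, a finite set $G$ of control states, $k$ registers, and a constant $C\ge1$. A configuration is a pair $(g,S)$, where $g\in G$ and $S=(S_1,\ldots,S_k)$ is a row vector of finite subsets of $\Gamma^*$. Its *$m$-view* consists of $g$ and the sets
$$\{y\in\Gamma^{\le m}\mid S_iy\subseteq D\},\qquad i=1,\ldots,k. \tag{2}$$
The monitor starts in a fixed configuration. On a letter $a\in\Sigma$, it makes the step
$$(g,S)\longmapsto\bigl(g',\ S\,Y(a)\cup Z\bigr), \tag{3}$$
where matrices are multiplied using union and concatenation, and:

- $Y(a)$ is a $k\times k$ matrix of subsets of $\Gamma^{\le C}$ that depends **only on $a$**;
- the state $g'$ and the vector $Z$ of subsets of $\Gamma^{\le C}$ depend on $a$ and the current $C$-view.

Acceptance depends on the $C$-view at the end of the input. We put $Y(a_1\cdots a_n)=Y(a_1)\cdots Y(a_n)$. Two configurations with the same control state and equivalent registers accept the same continuations.

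**Lemma 2.** *If $K\in\mathcal B(L_\omega)$ or $K\le_{tt}R_\omega$, then $K$ is accepted by an $\omega$-monitor.*

*Proof.* Consider nondeterministic finite automata with $\varepsilon$-moves and a buffer that is initially empty. A transition either appends a word over $\Gamma$ to the buffer or is a *check*. A check reads no input, is enabled only if the buffer is outside $D$, and empties the buffer.

Such an automaton accepts the image of $L_\omega$ under a rational transduction by guessing a preimage in the buffer and finishing with a check. All its accepting runs end with an empty buffer. The usual constructions for union, concatenation and star therefore apply and preserve this property. Thus these automata accept all of $\mathcal F(L_\omega)$.

Take such an automaton with states $1,\ldots,k$. Let $S_i$ be the set of buffer contents with which state $i$ is reachable on the input read so far. Let $Y_{ij}(a)$ be the regular set of words appended along check-free paths from $i$ to $j$ that read $a$. Then $S$ changes as in (3), where $Z$ is contributed by the paths that read $a$ and contain a check.

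Whether the first check of such a path can be passed is a condition $S_iX\not\subseteq D$. Here $X$ is one of finitely many regular sets of words appended along check-free paths. After that check, the earlier buffer is irrelevant, and the possible final buffers form a fixed finite union of such regular sets. So $Z$ ranges over finitely many vectors of regular sets, and is selected by finitely many tests $S_iX\subseteq D$. The initial sets $S_i$ are also regular. Acceptance means $S_i\ne\emptyset$ for a final state $i$, which is tested in the same way with a dead set $X$.

Now replace each infinite regular set in this description by a set of two different letters. This preserves the $\approx$-classes of all registers, and hence all test results. For a large enough $C$, the result is a monitor. Boolean combinations are obtained by running monitors in parallel, with block-diagonal matrices.

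For $K\le_{tt}R_\omega$, use one register for each state of the Mealy machine. After input $u$, the register of the current state holds $\{\lambda(u)\}$, and the others are empty. The matrices $Y(a)$ record the transitions and their outputs, and $Z$ is empty. The control stores the Mealy state and the parity of $f_\omega(\lambda(u))$. For $|y|\le C$, the view tells which prefixes $y'$ of $y$ satisfy $\lambda(u)y'\in D$. This determines the parity of $f_\omega(\lambda(u)y)$. For large $C$, the monitor can thus update its control and answer all oracle queries. ∎

## 3. Technical Properties of Prefix Monitors

Let $K\subseteq\Sigma^*$ be non-regular. Order words by length, and words of equal length lexicographically. Call $u$ *canonical* if it is the least word with the left quotient $u^{-1}K$.

There are infinitely many canonical words, and their prefixes are canonical. By König's lemma and the fact recalled in Section 2, there is a uniformly recurrent word $x$ whose factors all occur in canonical words. We call any such $x$ a *limit word* of $K$. This notion depends only on $K$. We will bound $p_x$ from both sides in terms of any $\omega$ for which some $\omega$-monitor accepts $K$.

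**Lemma 3.** *If $K$ is accepted by an $\omega$-monitor and $x$ is a limit word of $K$, then*
$$p_x(n)\le |G|^2\,N_\omega(Cn)^{k^2+2k}\qquad\text{for all }n\ge1.$$

*Proof.* Let $uw$ be canonical with $|w|=n$, and let $(g,S)$ be the configuration after $u$. The configuration after $uw$ has the form
$$(h,\ S\,Y(w)\cup U),$$
where $U$ collects the contributions of the vectors $Z$ in (3). All words in $Y(w)$ and $U$ have length at most $Cn$.

Every test made while reading $w$ is a conjunction of tests $S_iy\subseteq D$ with $|y|\le Cn$ and tests on the earlier contributions to $U$. By induction along $w$, the pair $(h,U)$ is therefore determined by $w$ and the $Cn$-view of $(g,S)$.

Define the *type* of $(u,w)$ to consist of this view, the state $h$, and the $\approx$-classes of the entries of $Y(w)$ and $U$. A set in (2) is either $\Gamma^{\le m}$, or empty, or the set of prefixes of one factor of $\omega$. It thus has at most $N_\omega(m)$ possible values. Together with Lemma 1, this gives at most $|G|^2N_\omega(Cn)^{k^2+2k}$ types.

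Suppose that $(u,w)$ and $(u',w')$ have the same type. Since the views agree, reading $w'$ after $u$ leads to $(h,\ S\,Y(w')\cup U')$, where $U'$ is the vector belonging to $(u',w')$. These registers are equivalent to those after $uw$. Hence $uw$ and $uw'$ have the same quotient, and canonicity gives $w\le w'$. By symmetry, $w=w'$. So the type determines $w$, which proves the bound. ∎

The lower bound needs a factorization of uniformly recurrent words. Statements of this kind are standard in semigroup theory [15], and we include a proof of the version used here.

**Lemma 4.** *Let $x$ be uniformly recurrent, and let $\varphi$ be a morphism from $\Sigma^*$ to a finite monoid. There are an idempotent $e$ and nonempty words $v_1,v_2,\ldots$ of bounded length such that $\varphi(v_t)=e$ for all $t$, and $v_1v_2\cdots$ has the same factors as $x$.*

*Proof.* Choose a factor $z$ whose image is $\mathcal J$-minimal among the images of factors of $x$. Choose $r\ge1$ so that all factors of length $r$ contain $z$. Then the images of all factors of length at least $r$ are $\mathcal J$-equivalent.

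Put $A_i=\varphi(x_0\cdots x_{i-1})$. Take a uniformly recurrent sequence $(x'_i,A'_i)$ whose factors all occur in $(x_i,A_i)_{i\ge r}$. Then $A'_{i+1}=A'_i\varphi(x'_i)$, and every suffix of $x'$ has the same factors as $x$.

Fix a factor of length $2r$ of this sequence of pairs. Select occurrences of it at bounded distances of at least $r$, and cut $x'$ at their midpoints. The resulting words $v_t$ have a common prefix $y$ and a common suffix $y'$, both of length $r$. Moreover, $A'_i$ takes the same value $A$ at every cut, so $A\varphi(v_t)=A$.

In a finite monoid, $\mathcal J$-equivalent elements that are comparable in the $\mathcal R$-order are $\mathcal R$-equivalent, and likewise for $\mathcal L$. Therefore
$$\varphi(v_t)\ \mathcal R\ \varphi(y),\qquad \varphi(v_t)\ \mathcal L\ \varphi(y'),\qquad \varphi(v_t)\ \mathcal L\ A.$$
The last relation gives $\varphi(v_t)=BA$ for some $B$, so that $\varphi(v_t)^2=BA\varphi(v_t)=\varphi(v_t)$. By the first two relations, these idempotents all lie in one $\mathcal H$-class. Hence they are equal. ∎

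**Lemma 5.** *If $K$ is accepted by an $\omega$-monitor and $x$ is a limit word of $K$, then there is a constant $\ell$ such that*
$$\underline p_\omega(n)\le C\ell^2n^2\,p_x(\ell n)\qquad\text{for all }n\ge1.$$

*Proof.* We first show that the live entries of the matrices $Y(w)$, for factors $w$ of $x$, contain arbitrarily long words. Suppose not. Then all entries of these matrices lie in finitely many $\approx$-classes.

Take a canonical word $uw$ in which $w$ is a factor of $x$, and let $S$ be the registers after $u$. While $w$ is being read, each register is a union of products $XX'$. Here $X$ is one of $S_1,\ldots,S_k$ or a subset of $\Gamma^{\le C}$, and $X'$ is one of the above entries. The number of configurations visited, up to $\approx$, is thus bounded independently of $u$ and $w$. But the prefixes of $uw$ have distinct quotients, which is a contradiction for long $w$.

Next, map a finite language to $0$ if it is empty, to $1$ if it equals $\{\varepsilon\}$, and to $2$ otherwise. This is a morphism onto a three-element semiring. Applying it to the entries of $Y(w)$ defines a morphism $\varphi$ from $\Sigma^*$ to a finite monoid. Take $e$ and $v_1,v_2,\ldots$ from Lemma 4, and let $\ell$ bound the lengths $|v_t|$.

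Fix $N\ge1$. Choose a factor $w$ of $v_1v_2\cdots$ and a very long word in a live entry of $Y(w)$. Expanding the matrix product, we obtain a path of register indices that produces this word. The matrix entry corresponding to any subpath is live, because adding the outputs before and after that subpath embeds it in the original entry.

Each $v_t$, or part of one, contributes at most $C\ell$ output letters. If the chosen word is long enough, then $N+1$ complete words $v_t$ contribute a nonempty output and begin at the same index $q$. Hence there is a word $v=v_i\cdots v_j$, with $j-i+1\ge N$, such that $Y_{qq}(v)$ is live and contains a nonempty word.

Since $\varphi(v_t)=e=\varphi(v)$, **every** set $Y_{qq}(v_t)$ contains a nonempty word $y_t$. The word $y=y_i\cdots y_j$ belongs to $Y_{qq}(v)$. It is therefore a factor of $\omega$, and its length is at least $N$.

A factor of $y$ of length $n$ lies in a product of at most $n$ consecutive words $y_t$. This product belongs to a live set $Y_{qq}(v')$, where $v'$ is a nonempty factor of $x$ with $|v'|\le\ell n$. It is a prefix of the longest word of that set, whose length is at most $C\ell n$. There are at most $\ell n\,p_x(\ell n)$ choices of $v'$, so
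$$p_y(n)\le C\ell^2n^2\,p_x(\ell n).$$
As $N$ was arbitrary, the lemma follows. ∎

## 4. Computation Histories as Context-Free Languages

A *stack machine* $M$ has finitely many states, finitely many stacks, and no input. The stack alphabets, the state set and $\{\#\}$ are pairwise disjoint. The state and the top symbol (or emptiness) of each stack determine an *instruction*. This instruction gives the next state and replaces each top symbol, or each empty stack, by a word. The machine always has a next step.

Write a configuration as its state followed by the contents of its stacks, each from top to bottom. Let $c_0,c_1,\ldots$ be the computation from a fixed initial configuration. Its *history* is
$$\omega_M=b_0\#b_1\#b_2\#\cdots,\qquad b_i=\begin{cases}c_i&\text{for even }i,\\ c_i^R&\text{for odd }i,\end{cases}$$
where $R$ denotes reversal. We call the words $b_i$ *blocks*. The history is ultimately periodic exactly when $M$ repeats a configuration.

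A finite automaton can extract the instruction from a block of either orientation. Also, the successor of a well-formed block $b$ at an index of parity $\pi$ is $g_\pi(b)^R$, for a rational function $g_\pi$. A pushdown automaton can thus push $g_\pi(b)$ while reading $b$, and then compare the successor of $b$ with the input by popping.

**Lemma 6** (cf. [11]). *For $\omega=\omega_M$, the language $L_\omega$ is a linear CFL.*

*Proof.* Say that two words disagree if they differ at a position present in both. A word is not a prefix of $\omega$ exactly when it disagrees with $b_0\#$, or it contains a complete well-formed block $b$ whose separator is followed by a text disagreeing with $g_\pi(b)^R\#$. Here $\pi$ is the parity of the number of separators before $b$. A pushdown automaton guesses this block and makes the comparison with one turn of its pushdown. ∎

The language $R_\omega$ is harder to recognize, since $f_\omega(w)$ is the index of the *first* incorrect or unfinished block of $w$. A pushdown automaton cannot in general verify all the preceding blocks. The following example shows why verifying half of them suffices.

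**Example 1.** Let $\omega=\#a\#aa\#aaa\#\cdots$ and $w=a^{n_0}\#a^{n_1}\#\cdots$. Then $f_\omega(w)$ is even if and only if, for some even $e$,
$$n_1=n_0+1,\quad n_3=n_2+1,\quad\ldots,\quad n_{e-1}=n_{e-2}+1,$$
and block $e$ is unfinished or satisfies $n_e\ne e$. The first error may come before $e$, but the equations prevent it from having an odd index. A pushdown automaton can check the equations at the top of its pushdown while counting blocks at the bottom. The final comparison of a block with its index is the one used in Goldstine's language [12]. Odd values of $f_\omega$ are certified by checking $n_0=0$ and using the other pairing.

**Theorem 1.** *For every stack machine $M$ and $\omega=\omega_M$, both $R_\omega$ and its complement are context-free. Grammars for them can be computed from $M$.*

*Proof.* For $\pi\in\{0,1\}$, we construct a pushdown automaton that accepts the words $w$ with $f_\omega(w)\equiv\pi\pmod 2$. It guesses one stack of $M$ and keeps a copy of it, called the *shadow*, at the bottom of its pushdown. It also stores a state of $M$ in its finite control. Both are initialized from $c_0$. The automaton then works as follows.

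1. If $\pi=1$, it verifies that the input begins with $b_0\#$. It applies the instruction of $b_0$ to the shadow and the stored state.
2. It repeats the following any number of times. It reads $b\#b'\#$ and verifies, above the shadow, that $b$ is well formed and $b'=g_\pi(b)^R$. Meanwhile it records the instructions of $b$ and $b'$ in its finite control. When the shadow is exposed again, it applies both instructions to the shadow and the stored state, rejecting if they are not applicable.
3. It accepts if the remaining input does not begin with $b\#$ for any well-formed block $b$ of parity $\pi$ that agrees with the stored state and the shadow.

In step 3, a defect of format or state is found by finite control. It remains to certify that the chosen stack in $b$ differs from the shadow. For $\pi=0$, this stack is read from top to bottom, and the comparison is direct.

For $\pi=1$, it is read from bottom to top. The automaton may verify that the lengths differ. Alternatively, it pops a nonempty part of the shadow and remembers the last symbol popped. It then skips one input letter of that stack for each remaining shadow symbol, and verifies that the next letter of that stack differs from the remembered one.

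Suppose that $f=f_\omega(w)\equiv\pi$. The first $f$ blocks are correct, so the automaton can reach step 3 at block $f$ with the correct state and shadow. The remaining input does not begin with $b_f\#$. Hence the automaton accepts for a suitable choice of the stack.

Conversely, suppose that it accepts after reaching step 3 at block $e$. Then $e\equiv\pi$. If $f>e$, the state, the shadow and block $e$ are all correct, and step 3 fails. So $f\le e$. If $f\not\equiv\pi$, then $f<e$, and block $f$ was verified either in step 1 or as the successor of the correct block $f-1$ in step 2. In both cases it is correct and complete, contrary to the definition of $f$. Hence $f\equiv\pi$. ∎

**Theorem 2.** *Suppose that each language is given by two context-free grammars, one for the language and one for its complement. Then regularity and equality of languages are undecidable. Moreover, for regular languages given in this way, no computable function of the grammar sizes bounds the size of the minimal deterministic finite automaton.*

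*Proof.* Given a Turing machine $T$, let $M$ simulate it on the blank tape with two stacks, and count its steps on a third stack. If $T$ halts, $M$ enters a state $h$ and keeps its configuration forever. Put $\omega=\omega_M$, and obtain grammars for $R_\omega$ and its complement from Theorem 1.

If $T$ halts, then $\omega$ is ultimately periodic, so $R_\omega$ is regular. Put $u_i=b_0\#\cdots b_{i-1}\#$. For even $i,j$ with $c_i\ne c_j$, we have
$$f_\omega(u_ib_i\#)=i+1\qquad\text{and}\qquad f_\omega(u_jb_i\#)=j.$$
Thus $u_i$ and $u_j$ have different quotients. If $T$ runs for at least $t$ steps, then $R_\omega$ has at least $t/2$ quotients. Hence $R_\omega$ is regular exactly when $T$ halts. A computable bound on the automaton size would also bound the halting time, which is impossible.

For equality, let $M'$ behave like $M$ but enter another state $h'$ instead of $h$, with both states included in both alphabets. If $T$ does not halt, the two histories coincide. Otherwise, let $i$ be the first index at which their blocks differ. Then $u_ib_i\#$ lies in exactly one of $R_{\omega_M}$ and $R_{\omega_{M'}}$. ∎

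## 5. Separation of Context-Free Languages by Factor Complexity

To apply Lemmas 3 and 5, we need histories whose factor complexities remain far apart under polynomial changes. Logarithms are to base two.

**Lemma 7.** *For each $j\ge1$, there is a stack machine that never repeats a configuration and whose history $\omega_j$ satisfies*
$$\log p_{\omega_j}(n)=O\bigl((\log n)^{2j+1}\bigr), \tag{4}$$
$$\log\underline p_{\omega_j}(n)\ge\tfrac12(\log n)^{2j}\quad\text{for infinitely many }n. \tag{5}$$

*Proof.* We first define a binary Toeplitz word $y=y_1y_2\cdots$. Put $\ell_v=(v+1)^{2j}$. For $m=2^v(2t+1)$, let $y_m$ be the binary digit of $\lfloor t/\ell_v\rfloor$ at position $t\bmod\ell_v$, counting from the least significant digit at position zero.

For fixed $v$, this digit is periodic in $t$ with period $\ell_v2^{\ell_v}$. Hence, with
$$P_V=2^V\prod_{v<V}\ell_v2^{\ell_v},$$
we have $y_{m+P_V}=y_m$ whenever $2^V\nmid m$. Every prefix of $y$ therefore recurs periodically, so $y$ is uniformly recurrent.

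A factor of length $2^V$ is determined by its starting position modulo $P_V$ and one further bit. Thus $p_y(2^V)\le2P_V$, which gives $\log p_y(n)=O((\log n)^{2j+1})$.

On the other hand, for each $s\ge0$, the positions $2^v(2t+1)$ with $s\ell_v\le t<(s+1)\ell_v$ spell the lowest $\ell_v$ digits of $s$. For $n_v=2^{v+1}\ell_v$, it follows that
$$\log p_y(n_v)\ge\ell_v=(1-o(1))(\log n_v)^{2j}.$$

We now transfer these bounds to a history. The digit $y_{m+1}$ is computable from the unary representation of $m$ in space $O(\log m)$. Deterministic logarithmic space coincides with deterministic two-way multihead finite automata [16], which may be taken to halt on all inputs. Let such an automaton for this digit have $r$ heads.

Our machine holds $y_1\cdots y_m$ on a tape represented by two stacks. It simulates the automaton by moving $r$ marks over this tape, then erases the marks, appends $y_{m+1}$, and starts again. Each configuration consists of a state and the words $(y_1\cdots y_h)^R$ and $y_{h+1}\cdots y_m$. These are written in disjoint copies of the alphabet and carry at most $r$ marks. The tape length is nondecreasing and unbounded, so no configuration repeats.

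There are only $n^{O(1)}$ such configurations of length less than $n$. Their blocks form a prefix of $\omega_j$ of length $n^{O(1)}$. A factor of length $n$ starting after this prefix meets at most two blocks. It consists of a bounded number of possibly reversed factors of $y$, together with a bounded number of marks and extra symbols. Hence $p_{\omega_j}(n)\le(n\,p_y(n))^{O(1)}$, which proves (4).

Finally, the block lengths tend to infinity while the number of marks per block stays bounded. Every sufficiently long factor of $\omega_j$ therefore contains an unmarked copy of a factor of $y$, or of its reversal, of any prescribed length. By uniform recurrence, $\underline p_{\omega_j}(n)\ge p_y(n)$. This proves (5). ∎

**Theorem 3.** *Let $L_j=L_{\omega_j}$ and $R_j=R_{\omega_j}$ for $j\ge1$.*

1. *Each $L_j$ is a non-regular linear CFL, and $\mathcal B(L_i)\cap\mathcal B(L_j)=\mathrm{REG}$ for $i\ne j$. In particular, the rational cones generated by these languages intersect pairwise in $\mathrm{REG}$, and so do their full abstract families of languages.*
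2. *Each $R_j$ is a non-regular CFL with a context-free complement. If $K\le_{tt}R_i$ and $K\le_{tt}R_j$ for $i\ne j$, then $K$ is regular.*

*Proof.* The claims of context-freeness follow from Lemma 6 and Theorem 1. The language $L_j$ is non-regular because $\omega_j$ is not ultimately periodic. The language $R_j$ has infinitely many quotients by the argument in Theorem 2. The cone of any nonempty language contains REG.

Let $i<j$, and suppose that a non-regular language $K$ violates either remaining claim. By Lemma 2, $K$ is accepted both by an $\omega_i$-monitor and by an $\omega_j$-monitor. Fix one limit word $x$ of $K$. Apply Lemma 5 to the $\omega_j$-monitor, and Lemma 3 together with (4) to the $\omega_i$-monitor. This gives
$$\log\underline p_{\omega_j}(n)\ \le\ \log p_x(\ell n)+O(\log n)\ =\ O\bigl((\log n)^{2i+1}\bigr).$$
Since $2i+1<2j$, this contradicts (5). ∎

**Corollary 1.** *For every finite set of non-regular languages, there is a non-regular language in $\mathrm{CFL}\cap\mathrm{coCFL}$ to which none of them is $\le_{tt}$-reducible. Moreover, $L_\#\not\le_{tt}R_j$ and $L_\#\notin\mathcal B(L_j)$ for every $j$.*

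*Proof.* Each non-regular language reduces to at most one $R_j$, which gives the first claim. All words $0^n$ are canonical for $L_\#$, so $000\cdots$ is a limit word of $L_\#$. If an $\omega_j$-monitor accepted $L_\#$, Lemma 5 would give $\underline p_{\omega_j}(n)=O(n^2)$, contrary to (5). The second claim now follows from Lemma 2. ∎

## 6. Conclusion

We have shown that non-regular CFLs split into infinitely many kinds that share no non-regular problem, even under rational transductions combined with rational operations and a final truth table. Two basic properties of DCFLs, the existence of a simplest non-regular language and the decidability of regularity, already fail in CFL $\cap$ coCFL.

These results do not decide the conjecture of [1] on 1ANNs. They show that no lower bound for all non-regular CFLs, in any model, can be obtained by applying these reductions to finitely many non-regular test languages.

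Three questions are not settled here. The first is whether a minimal non-regular context-free cone exists [3]. The second is whether part 2 of Theorem 3 has an analogue for rational transductions. The third concerns unambiguous CFLs. Our automata may accept one word by certifying several different errors, so the constructions leave open whether $L_\#$ reduces to every non-regular unambiguous CFL.
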